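# A Short Proof of Tail Robustness for the Horseshoe Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a normal observation with known variance and a horseshoe prior with fixed global scale, Carvalho, Polson and Scott showed that the score of the predictive density vanishes in the tails. This paper proves their theorem from Jensen's inequality and one crude lower bound on the predictive density. The proof needs no special functions, asymptotic expansions or change of variables, and it never estimates the derivative of the density separately. It gives an explicit bound at every value of the global scale, from which bounded influence and bounded risk follow. A further integration by parts recovers the known exact rate. The same inequality identifies which proper, mean-zero normal scale mixtures are tail robust under a normal likelihood.

**Keywords:** horseshoe prior; Jensen's inequality; normal scale mixtures; redescending score.

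## 1 Introduction

### 1.1 The problem

Consider one coordinate of the normal-means problem, with the known error variance scaled to one. The horseshoe model of Carvalho, Polson and Scott (2008, 2010) is

$$
(y\mid\theta)\sim N(\theta,1),\qquad (\theta\mid\lambda)\sim N(0,\tau^2\lambda^2),\qquad \lambda\sim C^+(0,1).
$$

Here $\tau>0$ is fixed, and $\lambda$ has density $2/\{\pi(1+\lambda^2)\}$ on $(0,\infty)$. Write $m_H(y)$ for the predictive density of $y$.

The score $m_H'/m_H$ is the correction that turns $y$ into the posterior mean (Masreliez, 1975; Pericchi and Smith, 1992). A score that vanishes at infinity therefore means that large signals are left almost unshrunk. That the horseshoe has this property, called tail robustness, is Theorem 3 of Carvalho et al. (2008) and the basis of their robustness claims.

### 1.2 The main result

We prove their theorem in a quantitative form.

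**Theorem 1.** *In the model above, for every $\tau>0$ and every $|y|\ge1$,*

$$
\left|\frac{d}{dy}\log m_H(y)\right|\le\frac{2}{|y|}\log\frac{8(y^2+\tau^2)}{\tau}. \tag{1}
$$

*In particular, for each fixed $\tau$, the score tends to $0$ as $|y|\to\infty$.*

The idea is that a normal scale mixture with a large score at $y$ must have an exponentially small density at $y$, while the horseshoe density is only polynomially small. Sections 2.1 and 2.2 establish these two facts, and together they are the entire proof.

Both ingredients of the first fact are familiar. A normal scale mixture is log-convex as a function of $y^2$, a property widely used in variational inference (Palmer et al., 2006, 2010). Jiang and Zhang (2009) used Jensen's inequality to bound the score of a normal *location* mixture by the value of its density. Their bound is $|m'/m|\le\{-\log(2\pi m^2)\}^{1/2}$, which diverges in the tails. Lemma 2 below is its counterpart for *scale* mixtures, where one gains a factor of $1/|y|$. Our contribution is the observation that this counterpart settles tail robustness. Section 3 compares the argument with earlier proofs.

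## 2 Robust Shrinkage from Jensen's Inequality

### 2.1 An inequality for the score

Let $(y\mid\theta)\sim N(\theta,1)$ and $(\theta\mid V)\sim N(0,V)$, where $V$ has any probability distribution on $[0,\infty)$. Put $\kappa=1/(1+V)\in(0,1]$. Given $\kappa$, the observation is $N(0,1/\kappa)$, so the predictive density is

$$
m(y)=\frac1{\sqrt{2\pi}}\,E\big(\sqrt\kappa\,e^{-\kappa y^2/2}\big). \tag{2}
$$

Expectations without conditioning are over the prior. The posterior of $\kappa$ is the prior reweighted by the integrand in (2). Since $\kappa\le1$, we may differentiate under the expectation, which gives

$$
\frac{m'(y)}{m(y)}=-y\,E(\kappa\mid y). \tag{3}
$$

**Lemma 2.** *For every such mixture and every $y\neq0$,*

$$
\left|\frac{m'(y)}{m(y)}\right|\le\frac2{|y|}\log\frac{m(0)}{m(y)}.
$$

*Proof.* The factor $e^{\kappa y^2/2}$ cancels the exponential in the posterior weight, so

$$
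E\big(e^{\kappa y^2/2}\mid y\big)=\frac{E(\sqrt\kappa)}{E(\sqrt\kappa\,e^{-\kappa y^2/2})}=\frac{m(0)}{m(y)}. \tag{4}
$$

By Jensen's inequality, $\tfrac12y^2E(\kappa\mid y)\le\log\{m(0)/m(y)\}$. Now apply (3). $\square$

Geometrically, the lemma compares a tangent of the convex function $t\mapsto\log m(\sqrt t)$ with its chord from $t=0$.

### 2.2 The horseshoe case

*Proof of Theorem 1.* Take $V=\tau^2\lambda^2$, and keep only the values $\lambda\ge|y|/\tau$ in (2). For these, $\tau\lambda\ge|y|\ge1$, so $\kappa y^2\le1$ and $\sqrt\kappa\ge1/(\sqrt2\,\tau\lambda)$. Using $m_H(0)\le1/\sqrt{2\pi}$, and then $1/\lambda\ge\lambda/(1+\lambda^2)$, we get

$$
\frac{m_H(y)}{m_H(0)}
\ge\frac{1}{\pi\tau\sqrt{2e}}\int_{|y|/\tau}^\infty\frac{2\lambda\,d\lambda}{(1+\lambda^2)^2}
=\frac{\tau}{\pi\sqrt{2e}\,(y^2+\tau^2)}. \tag{5}
$$

Since $\pi\sqrt{2e}<8$, Lemma 2 gives (1). $\square$

The bounded influence and bounded risk stated by Carvalho et al. now follow with explicit constants.

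**Corollary 3.** *Fix $\tau>0$, and put $L=\log\{8(\tau+1/\tau)\}$ and $b_\tau=\sqrt{2L}+4/e$. Under the horseshoe model, $|y-E(\theta\mid y)|\le b_\tau$ for all $y$, and $y-E(\theta\mid y)\to0$ as $|y|\to\infty$. If $y\sim N_p(\theta,I)$ and $\hat\theta^H$ is the coordinatewise posterior mean, then*

$$
\sup_{\theta\in\mathbb R^p}E_{y\mid\theta}\|\hat\theta^H-\theta\|^2\le p(1+b_\tau)^2.
$$

*Proof.* Normal conjugacy gives $y-E(\theta\mid y)=yE(\kappa\mid y)$, which by (3) is minus the score. Theorem 1 therefore gives the limit.

The difference is at most $|y|$ in absolute value, which handles $|y|\le\sqrt{2L}$. For $|y|>\sqrt{2L}>1$, the right side of (1) is at most

$$
\frac{2L}{|y|}+\frac{4\log|y|}{|y|}\le\sqrt{2L}+\frac4e.
$$

Finally, each coordinate of $\hat\theta^H-\theta$ differs from a standard normal variable by at most $b_\tau$, so its root mean square is at most $1+b_\tau$. $\square$

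As $\tau\to0$ we have $b_\tau\sim\{2\log(1/\tau)\}^{1/2}$, matching the bounded-shrinkage level found by van der Pas, Kleijn and van der Vaart (2014).

### 2.3 The exact rate

The limit in Theorem 1 needs nothing more. Several earlier proofs, however, also give the leading term $-2/y$; see, for example, He and Wand (2024, Result 3). We can recover it with an integration by parts in the manner of Stein (1981).

**Proposition 4.** *Under the horseshoe model with fixed $\tau>0$, as $|y|\to\infty$,*

$$
\frac{d}{dy}\log m_H(y)=-\frac2y+O\!\left(\frac{\log^2|y|}{|y|^3}\right).
$$

*Proof.* The posterior density of $\lambda$ is proportional to $w(\lambda)=\sqrt\kappa\,e^{-\kappa y^2/2}/(1+\lambda^2)$. Since $\lambda\,d\kappa/d\lambda=-2\kappa(1-\kappa)$,

$$
\frac{d}{d\lambda}\{\lambda w(\lambda)\}=\Big\{y^2\kappa(1-\kappa)+\kappa-2+\frac2{1+\lambda^2}\Big\}w(\lambda).
$$

The function $\lambda w(\lambda)$ vanishes at $0$ and at $\infty$. Integrating therefore yields

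$$
y^2E(\kappa\mid y)=2+y^2E(\kappa^2\mid y)-E\Big(\kappa+\frac2{1+\lambda^2}\,\Big|\,y\Big). \tag{6}
$$

We have $1/(1+\lambda^2)\le(1+\tau^2)\kappa$, so the last term is $O(y^{-2}\log|y|)$ by (1) and (3). For the middle term, note that $\log^2x$ is concave on $[e,\infty)$. Apply Jensen's inequality to the variable $e^{1+\kappa y^2/2}$, and use (4) and (5):

$$
\tfrac14y^4E(\kappa^2\mid y)\le E\{(1+\kappa y^2/2)^2\mid y\}\le\Big\{1+\log\frac{m_H(0)}{m_H(y)}\Big\}^2=O(\log^2|y|).
$$

Thus (6) equals $2+O(y^{-2}\log^2|y|)$, and (3) finishes the proof. $\square$

## 3 Comparison with Other Proofs and Priors

### 3.1 Comparison with earlier proofs

The proofs known to us take one of three routes.

- **Special functions.** Carvalho et al. (2008, 2010) write the score as a ratio of bivariate hypergeometric functions, expand these in Kummer functions, and apply asymptotic formulas. He and Wand (2024) carry this out for the grouped horseshoe, treating $\tau<1$, $\tau=1$ and $\tau>1$ separately.

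- **Regular variation.** Polson and Scott (2011) rely on the tail theorem for normal mixtures of Barndorff-Nielsen, Kent and Sørensen (1982). Bhadra and Polson (2026) and Kulkarni, DasGupta and Vidakovic (2026) start from regular variation of the prior density. One must then pass the tail through the normal convolution and also control a derivative, which regular variation of the density alone does not do.

- **Direct estimates.** A change of variables gives
$$
E(\kappa\mid y)=\frac{\int_0^1\kappa\,e^{-\kappa y^2/2}g(\kappa)\,d\kappa}{\int_0^1e^{-\kappa y^2/2}g(\kappa)\,d\kappa},
\qquad g(\kappa)=\frac{(1-\kappa)^{-1/2}}{1+(\tau^2-1)\kappa}.
$$
One then estimates both integrals, by Watson's lemma or by splitting the range to isolate the singularity at $\kappa=1$. Bounds of the splitting kind appear in Datta and Ghosh (2013) and van der Pas et al. (2014).

The third route is the shortest of these and the closest to ours. Lemma 2 dispenses with its change of variables, the density $g$ and its singularity, and the whole estimate of the numerator. What remains is a lower bound on the denominator, and that bound need not even have the right order. Any bound $m_H(y)\ge c|y|^{-k}$ for large $|y|$ would prove the limit. The price is the logarithm in (1), which Proposition 4 removes.

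### 3.2 Comparison with other scale mixtures

Although Lemma 2 is crude, it detects every tail-robust normal scale mixture. Kumar and Magnus (2013) characterize robustness under regularity conditions on the prior density. Within the scale-mixture family, no such conditions are required.

**Theorem 5.** *In the setting of Section 2.1, put $G(v)=E(\sqrt\kappa\,1_{\{\kappa<1/v\}})$, with the convention $\log0=-\infty$. The following are equivalent:*

*(a) $m'(y)/m(y)\to0$ as $|y|\to\infty$;*

*(b) $|y|^{-1}\log m(y)\to0$ as $|y|\to\infty$;*

*(c) $v^{-1}\log G(v)\to0$ as $v\to\infty$.*

*Proof.* By symmetry we may take $y>0$. Integration shows that (a) implies (b), and Lemma 2 gives the converse. Splitting (2) at $\kappa=1/v$ gives

$$
e^{-y^2/(2v)}G(v)\le\sqrt{2\pi}\,m(y)\le G(v)+e^{-y^2/(2v)}.
$$

If (b) holds, the right inequality with $v=y$ gives $m(y)\le G(y)\le1$ for large $y$, which proves (c). If (c) holds, the left inequality with $v=Cy$ gives $\liminf_{y\to\infty} y^{-1}\log m(y)\ge-1/(2C)$ for every $C>0$. Since $m\le1$, this proves (b). $\square$

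For the horseshoe, Cauchy and Strawderman–Berger priors, $G$ decays polynomially, so all three are tail robust. For the double-exponential prior, $V$ is exponential and $G$ decays exponentially, so (a) fails.

## 4 Final Remarks

The half-Cauchy distribution enters the proof of Theorem 1 only through the lower bound (5). Everything else is the identity (4), which holds for all normal scale mixtures. Our robustness results assume a normal likelihood with known variance. The horseshoe bounds also treat $\tau$ as fixed, and we make no claim about learning it from many coordinates.

The other two theorems of Carvalho et al. (2008) play no part in the argument. Appendix A gives short derivations of them, one with a correction.

## A The Two Companion Theorems

We claim no novelty for the calculations in this appendix.

**The prior density** (Theorem 1 of Carvalho et al., 2008). Let $\tau=1$, $K=(2\pi^3)^{-1/2}$ and $t=\theta^2/2>0$. Their substitution $u=\lambda^{-2}$ writes the prior density as

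$$
\pi_H(\theta)=K\int_0^\infty \frac{e^{-tu}}{1+u}\,du.
$$

For $u>0$, the inequalities $\tanh u<u$ and $1+u<e^u$ rearrange to

$$
\frac{1-e^{-2u}}{2u}<\frac1{1+u}<\frac{1-e^{-u}}{u}.
$$

Integrate against $e^{-tu}$, using Frullani's formula $\int_0^\infty e^{-tu}(1-e^{-au})u^{-1}du=\log(1+a/t)$. The result is

$$
\frac K2\log\Big(1+\frac4{\theta^2}\Big)<\pi_H(\theta)<K\log\Big(1+\frac2{\theta^2}\Big),
$$

and the lower bound diverges as $\theta\to0$.

**The posterior mean** (Theorem 2 of Carvalho et al., 2008). Let the likelihood be $p(y-\theta)$ for a probability density $p$. Let $(\theta\mid\lambda)\sim N(0,\lambda^2)$, with a proper prior $\pi$ on $\lambda>0$. Put $m_\lambda(y)=\int p(u)N(y-u\mid0,\lambda^2)\,du$ and $m(y)=\int m_\lambda(y)\,\pi(d\lambda)$. Differentiating the normal factor gives

$$
\lambda^2m_\lambda'(y)=-\int\theta\,p(y-\theta)\,N(\theta\mid0,\lambda^2)\,d\theta.
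$$

Because $|\theta|N(\theta\mid0,\lambda^2)\le(2\pi e)^{-1/2}$, the right side is bounded uniformly in $y$ and $\lambda$. Hence

$$
D(y)=\int\lambda^2\{m_\lambda(y)-m_\lambda(0)\}\,\pi(d\lambda)
$$

is finite and may be differentiated under the integral. Wherever $m(y)<\infty$, Fubini's theorem then gives

$$
E(\theta\mid y)=-D'(y)/m(y).
$$

If $m^*(y)=\int\lambda^2m_\lambda(y)\,\pi(d\lambda)$ is finite, then $D=m^*-m^*(0)$, and this is their representation with the sign corrected. Subtracting $m_\lambda(0)$ is needed for the horseshoe with a normal likelihood. There the integrand defining $m^*$ is of order $1/\lambda$ at infinity, so $m^*$ itself is infinite.
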